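# Minimax Rates for Risk-averse Heteroscedastic Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-averse black-box optimizer must weigh an unknown mean against an unknown, input-dependent noise variance. When both functions lie in reproducing kernel Hilbert spaces (RKHS), the RAHBO algorithm of Makarova et al. has a regret bound that is linear in two information gains and requires sub-Gaussian sample variances. We give an elimination algorithm that has square-root dependence on both gains, needs only bounded kurtosis, and can exploit a noise bound that holds *at the optimum alone*. For Matérn kernels of any smoothness, we determine the minimax simple regret up to constant factors, jointly in the horizon, the number of repetitions, the risk coefficient and the noise level. We do the same for cumulative regret outside three critical smoothness relations. The rate contains a term that couples the two kernels and can dominate all the others.

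## 1 Introduction

When an instrument is calibrated or a learning system is tuned, two configurations with the same average outcome can differ greatly in reliability. Mean-variance Bayesian optimization (BO) addresses this by maximizing $f(x)-\alpha\rho^2(x)$, where both the mean $f$ and the noise variance $\rho^2$ must be learned.

Makarova, Usmanova, Bogunovic and Krause [1] introduced the RKHS version of this problem. Their main theorem bounds the regret of RAHBO by
$$O\Big(\beta_T\sqrt{T\hat\gamma_T}+\alpha\beta_T^{var}\sqrt{T\Gamma_T}\Big)=O\big((\hat\gamma_T+\alpha\Gamma_T)\sqrt T\big),\tag{1}$$
where $\hat\gamma_T$ and $\Gamma_T$ are the maximum information gains for the mean and the variance. This guarantee has three limitations. It is not sublinear for Matérn kernels with $\nu\le d/2$. It assumes a sub-Gaussian sample variance, which excludes Gaussian noise. Finally, it pays for the largest noise in the domain, although a risk-averse learner has reason to leave noisy regions.

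In this paper, we remove these limitations and identify the optimal rates. The variance plays two roles: it is part of the objective, and it determines how fast both unknown functions can be learned. Our algorithm tracks the second role explicitly.

**Related work.** Mean-variance bandits go back to [2]. Later methods for the model of [1] adapt the number of repetitions [3, 4] or avoid repetition [5]. The analysis in [5] gives RAHBO-type bounds, assuming calibrated confidence intervals. Takemori [6] treats mean-variance and CVaR objectives in a different model, based on kernel mean embeddings. Dey et al. [7] obtain $\tilde O(\sqrt{T\gamma_T})$ regret for prospect-theoretic objectives when the noise laws are known.

In risk-neutral BO, $\tilde O(\sqrt{T\gamma_T})$ regret is attained by elimination methods [8–10], and [11] gives bounds for time-varying noise variances. Lower bounds appear in [12, 13], and Ma and Scarlett [14] prove one for general kernels. For Matérn kernels, $\gamma_T=\Theta(T^{d/(2\nu+d)})$ [15]. The bounds in [14] match for $\nu<2$ and leave a factor $\sqrt{\log T}$ for $\nu\ge2$.

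We use phased elimination as in [9, 10]. Our estimators combine median-of-means [16], the exchange argument for D-optimal designs [17], local polynomials [18], barycentric spanners [19], and repeated screening as in median elimination and distilled sensing [20, 21]. Our lower bounds build on the bump functions of [12, 13] and the effective-dimension argument of [14].

**Contributions.** We propose *Risk-averse Heteroscedastic Elimination* (RAHEL). For general kernels, it improves (1) under weaker noise assumptions (Theorem 1), with leading terms that are optimal up to the square root of a logarithm (Theorem 4). For Matérn kernels, we prove matching upper and lower bounds with no logarithmic factor (Theorems 2 and 3). Risk-neutral results already suggest the square-root dependence on the information gains. To our knowledge, the exact joint rate and its interaction term are new.

## 2 Problem setting

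Let $\mathcal X\subset\mathbb R^d$ be compact. In each of $T\ge2$ rounds, the learner chooses $x_t$ and receives $k\ge2$ evaluations
$$y_i(x_t)=f(x_t)+\xi_i(x_t),\qquad i=1,\dots,k.$$
Given the past and $x_t=x$, the noise terms are i.i.d. copies of a variable $\xi(x)$ with mean zero and variance $\rho^2(x)$. The case $k=1$ reduces to $k=2$ by playing each point twice.

**Optimization objective.** For a known $\alpha\ge0$, let $\mathrm{MV}(x)=f(x)-\alpha\rho^2(x)$, and let $x^*$ be a maximizer.

**Performance metrics.** The cumulative regret and the simple regret of a reported point $\hat x_T$ are
$$R_T=\sum_{t=1}^T\big[\mathrm{MV}(x^*)-\mathrm{MV}(x_t)\big],\qquad r_T=\mathrm{MV}(x^*)-\mathrm{MV}(\hat x_T).$$
Charging every evaluation, as the proof in [1] does, multiplies $R_T$ by $k$.

**Regularity assumptions.** The kernels $\kappa$ and $\kappa^{var}$ are continuous and bounded by one. The positive constants below are known.

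**Assumption 1.** $\|f\|_\kappa\le B_f$ and $\|\rho^2\|_{\kappa^{var}}\le B_{var}$.

**Assumption 2.** For some $\chi\ge1$, $\mathbb E[\xi(x)^4]\le\chi\rho^4(x)$ for all $x$.

Assumption 1 implies $|f|\le B_f$ and $\rho^2\le B_{var}$. Strictly sub-Gaussian noise, which [1] requires, satisfies Assumption 2 with $\chi=3$. We need no positive lower bound on $\rho$.

The sample mean $\hat m_k(x)$ and sample variance $\hat s_k^2(x)$ of one round are unbiased for $f(x)$ and $\rho^2(x)$, with
$$\mathrm{Var}[\hat m_k]=\frac{\rho^2}{k},\qquad \mathrm{Var}[\hat s_k^2]=\frac{\mathbb E\xi^4}{k}-\frac{(k-3)\rho^4}{k(k-1)}\le\frac{2\chi\rho^4}{k}.\tag{2}$$

**Noise level.** The learner is given $\bar v\in[0,B_{var}]$ with $\rho^2(x^*)\le\bar v$. This is no extra assumption, since $\bar v=B_{var}$ is always valid. Our bounds depend on
$$v_*=\min\Big\{\bar v,\ \max_x\rho^2(x),\ \rho^2(x^*)+10B_f/\alpha\Big\}.$$
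The last two entries need not be known, and the last is infinite when $\alpha=0$.

**Kernel complexity.** The maximum effective dimension is
$$D_n(\lambda)=\max_{z_1,\dots,z_n\in\mathcal X}\operatorname{tr}\big[K(K+\lambda I)^{-1}\big],\qquad K=(\kappa(z_i,z_j))_{i,j},$$
and $D_n^{var}$ is its analogue for $\kappa^{var}$. It is nondecreasing in $n$ and nonincreasing in $\lambda$, while $\lambda D_n(\lambda)$ is nondecreasing in $\lambda$. In particular, it is continuous in $\lambda$. It is at most $\min\{n,n/\lambda\}$. Since $t/(1+t)\le\ln(1+t)$, it is also at most twice the maximum information gain at noise variance $\lambda$.

## 3 Algorithms

Section 3.1 constructs two estimators that sample only within a prescribed set. Section 3.2 combines them with elimination, and Section 3.3 gives the sharper Matérn rates. All proofs are in the Appendix.

### 3.1 Estimation with heteroscedastic noise

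**Definition 1.** Fix a kernel and a norm bound $B$. An *estimator* $\mathrm{Est}(A,n,\sigma^2,\delta)$ takes a finite set $A\subset\mathcal X$, a budget $n$, a level $\sigma^2>0$ and $\delta\le1/8$. It always makes at most $n$ queries, possibly adaptive and all in $A$. It returns $\hat g:A\to\mathbb R$ and a width $w\le B$ that depends only on its inputs.

It is *valid* if $\Pr\{\max_A|\hat g-g|>w\}\le\delta$ whenever $\|g\|\le B$ and each query at $x\in A$ returns a fresh draw with mean $g(x)$ and variance at most $\sigma^2$.

Returning $\hat g=0$ and $w=B$ is always valid.

**Lemma 1.** *Every kernel has a valid estimator with the following property. For all $\lambda>0$, $D\ge\max\{1,D_n(\lambda)\}$ and $L\ge\ln(|A|/\delta)$ such that $n\ge36LD$,*
$$w\le17\sqrt{\max\{B^2\lambda,\sigma^2\}\,LD/n}.$$

For Matérn kernels, the dependence on $|A|$ can be removed. At each spatial scale, only a few local coefficients of $g$ can be large, and adaptive sampling finds them without a union bound over all locations.

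**Lemma 2.** *For the Matérn-$\nu$ kernel on $[0,1]^d$, let $a=\nu/d$. There is a valid estimator with*
$$w\le C\Big[m^{-a}+(\sigma^2/m)^{\frac a{2a+1}}\Big],\qquad m=\frac n{\ln(1/\delta)},$$
*where $C$ depends only on the kernel, $d$ and $B$.*

### 3.2 RAHEL for unknown variance

Fix $\zeta\in(0,1]$. Choose a finite set $\mathcal G\subset\mathcal X$ such that each $x$ has a representative $[x]\in\mathcal G$ whose feature vector is within $\zeta$ of that of $x$, for both kernels. Such a set exists by compactness. For Hölder continuous kernels, its size can be taken polynomial in $1/\zeta$.

Let $J$ be the largest integer with $2^{J+1}-2\le T$, and set
$$n_j=2^{j-1},\qquad\delta_j=\tfrac\delta4\,2^{-\min\{j,\,J+1-j\}}.$$

---

**Algorithm 1: Risk-averse Heteroscedastic Elimination (RAHEL)**

Set $A_1=\mathcal G$ and $u_1=B_{var}$. For $j=1,\dots,J$:

1. Spend $n_j$ rounds running $\mathrm{Est}(A_j,n_j,u_j/k,\delta_j)$ on sample means. Obtain $(\hat f_j,w_j)$ and set $\epsilon_j=w_j+B_f\zeta$.
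2. Spend $n_j$ rounds running $\mathrm{Est}(A_j,n_j,2\chi u_j^2/k,\delta_j)$ on sample variances. Obtain $(\hat\rho_j^2,w_j^{var})$ and set $\eta_j=w_j^{var}+B_{var}\zeta$.
3. With $\widehat{\mathrm{MV}}_j=\hat f_j-\alpha\hat\rho_j^2$ and $e_j=\epsilon_j+\alpha\eta_j$, set
$$A_{j+1}=\Big\{x\in A_j:\ \widehat{\mathrm{MV}}_j(x)\ge\max_{A_j}\widehat{\mathrm{MV}}_j-2e_j,\quad\hat\rho_j^2(x)\le\bar v+\eta_j\Big\}.$$
If this set is empty, keep $A_{j+1}=A_j$.
4. Set $u_{j+1}=\min\{u_j,\ \eta_j+\max_{A_{j+1}}(\hat\rho_j^2)_+\}$.

Rounds that an estimator leaves unused are spent anywhere in $A_j$. After phase $J$, play and report any $\hat x_T\in A_{J+1}$.

---

The number $u_j$ certifies the noise level on the surviving set. A smaller $u_j$ gives a more accurate variance estimate, which in turn lowers $u_{j+1}$.

**Proposition 1.** *Under Assumptions 1 and 2, run RAHEL with valid estimators. With probability at least $1-\delta$,*
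$$u_{j+1}\le v_*+6\eta_j\quad\text{for all }j\le J,\tag{3}$$
$$R_T\le4B_f+2\alpha B_{var}+16\sum_{j=1}^Jn_je_j,\qquad r_T\le4e_J.\tag{4}$$

**Theorem 1.** *Under Assumptions 1 and 2, run RAHEL with the estimators of Lemma 1 and $\zeta=1/T$. For any $v>0$ with $v\ge v_*$, define $L=\ln(4T|\mathcal G|/\delta)$ and*
$$D=\max\Big\{1,D_T\Big(\frac v{kB_f^2}\Big)\Big\},\qquad D'=\max\Big\{1,D_T^{var}\Big(\frac{v^2}{kB_{var}^2}\Big)\Big\},\tag{5}$$
*and let $N=\min\{T,LD\}$ and $N'=\min\{T,\chi LD'\}$. With probability at least $1-\delta$,*
$$\max\{R_T,Tr_T\}\le C\left[\sqrt{\frac{vTN}k}+\alpha v\sqrt{\frac{TN'}k}+\sqrt{\frac{B_{var}NN'}k}+B_fN+\alpha B_{var}N'\right],\tag{6}$$
*where $C$ is an absolute constant.*

To compare with [1], where $\rho\le\bar\varrho$ everywhere, take $v=\bar\varrho^2$ and fix all parameters except $T$ and $\alpha$. The properties of $D_n$ in Section 2 give $D=O(\hat\gamma_T)$ and $D'=O(\Gamma_T)$. Since $N,N'\le T$, we obtain the following.

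**Corollary 1.1.** *In the setting of [1] with Hölder continuous kernels, RAHEL satisfies, with probability at least $1-\delta$,*
$$R_T=O\Big(\sqrt{T\hat\gamma_T\ln T}+\alpha\sqrt{T\Gamma_T\ln T}\Big).$$

### 3.3 Sharp rates for Matérn kernels

Let $\mathcal X=[0,1]^d$, and let $\kappa,\kappa^{var}$ be Matérn kernels with smoothness $\nu,\nu'>0$. Write
$$a=\frac\nu d,\qquad b=\frac{\nu'}d,\qquad p=\frac a{2a+1},\qquad q=\frac b{2b+1},\qquad c=p(1+b),$$
and define
$$\psi_v(n)=\underbrace{\Big(\frac v{kn}\Big)^p+n^{-a}}_{\text{mean}}+\underbrace{\alpha\Big(\frac{v^2}{kn}\Big)^q+\alpha n^{-b}}_{\text{variance}}+\underbrace{k^{-p}n^{-c}}_{\text{interaction}}.\tag{7}$$

**Theorem 2.** *Under Assumptions 1 and 2, run RAHEL with the estimators of Lemma 2 and $\zeta=T^{-\max\{a,b\}}$. With probability at least $1-\delta$,*
$$r_T\le C\psi_{v_*}(T),\qquad R_T\le C\big[(1+\alpha)\Lambda_T+T\psi_{v_*}(T)\big].$$
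*Here $\Lambda_T=1$ if $1\notin\{a,b,c\}$, and $\Lambda_T=\ln^2T$ otherwise. The constant $C$ depends only on the kernels, $d$, $B_f$, $B_{var}$, $\chi$ and $\delta$. It does not depend on $T$, $k$, $\alpha$ or $v_*$.*

The interaction term equals $(n^{-b}/(kn))^p$. After $n$ rounds, the variance can be resolved only to accuracy $n^{-b}$. The learner must therefore search for the best mean under noise of that variance, even if the optimum itself is noiseless.

## 4 Lower bounds

We now show that these rates cannot be improved. Our instances have noise $\xi(x)=\rho(x)Z$. The results hold both when $Z$ is standard Gaussian and when $Z$ is the unit-variance rescaling of the density proportional to $e^{-z^4}$.

Both laws are strictly sub-Gaussian, so $\chi=3$ is valid. The second also has a sub-Gaussian sample variance, as required in [1]. Learners may be randomized and may know $v$ and the law of $Z$.

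**Theorem 3.** *In the setting of Section 3.3, there is $c_0>0$, depending only on the kernels, $d$, $B_f$ and $B_{var}$, such that the following holds. Fix any $T,k,\alpha$, any $v\in[0,B_{var}]$ and any learner. Each of the inequalities*
$$r_T\ge c_0\psi_v(T),\qquad R_T\ge c_0\big[1+\alpha+T\psi_v(T)\big]$$
*holds with probability at least $3/4$ on some instance that satisfies Assumption 1 and has a maximizer with $\rho^2(x^*)\le v$.*

Take $\bar v=v$ in Theorem 2 and fix $\delta<3/4$. The minimax simple regret is then $\Theta(\psi_v(T))$. If $1\notin\{a,b,c\}$, the minimax cumulative regret is $\Theta(1+\alpha+T\psi_v(T))$.

**Corollary 3.1.** *Fix $k$ and $\delta<3/4$, and let $T\to\infty$.*

*(i) In the setting of [1], with $\underline\varrho\le\rho\le\bar\varrho$ and a sufficiently small fixed $\underline\varrho>0$, the minimax cumulative regret for all $\nu,\nu'>0$ is*
$$\Theta\Big(T^{\frac{\nu+d}{2\nu+d}}+\alpha T^{\frac{\nu'+d}{2\nu'+d}}\Big).$$

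*(ii) Fix $\alpha$, let $\nu=\nu'$, and suppose the optimum is known to be noiseless. The minimax simple regret is $\Theta(T^{-c})$ with $c=\frac{\nu(\nu+d)}{d(2\nu+d)}$. The minimax cumulative regret is bounded if $\nu/d>\frac{1+\sqrt5}2$, and is $\Theta(T^{1-c})$ if $\nu/d<\frac{1+\sqrt5}2$.*

For example, take two Matérn-5/2 kernels and $d=2$. Bound (1) is of order $T^{11/14}$, whereas the optimal rate is $T^{9/14}$. With a noiseless optimum, the optimal rate is $T^{11/56}$. By contrast, regret is bounded when the whole domain is noiseless.

The next result applies to general kernels. Under its conditions, the first two terms of (6) are optimal up to a factor $O(\sqrt{\chi L})$.

**Theorem 4.** *Suppose the constant function $v>0$ has $\kappa^{var}$-norm at most $B_{var}$, and let $D,D'$ be as in (5). For every learner, each of the bounds*
$$R_T\ge\frac1{256}\sqrt{\frac{vTD}k}\quad(\text{if }D\ge2^{10}),\qquad R_T\ge\frac{\alpha v}{256}\sqrt{\frac{TD'}k}\quad(\text{if }D'\ge2^{10})$$
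*holds with probability at least $3/4$ on some instance satisfying Assumption 1 and $v/2\le\rho^2\le v$.*

## 5 Conclusion

We have improved the regret guarantee for risk-averse heteroscedastic BO and determined the minimax rates for Matérn kernels. When the optimum has little noise, these rates depend jointly on the two kernels.

Some gaps remain. Unlike RAHBO, our algorithm takes the horizon as input, and we have not studied its computational cost. If one of $a,b,c$ equals one, our cumulative bounds differ by an additive $(1+\alpha)\ln^2T$. Liu [22] proves bounded regret for noiseless risk-neutral BO at $\nu=d$, so this term may be removable. For general kernels, we do not claim that the last three terms of (6) are optimal.

## References

[1] A. Makarova, I. Usmanova, I. Bogunovic, A. Krause. Risk-averse heteroscedastic Bayesian optimization. NeurIPS, 2021.

[2] A. Sani, A. Lazaric, R. Munos. Risk-aversion in multi-armed bandits. NeurIPS, 2012.

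[3] Z. Dai et al. Batch Bayesian optimization for replicable experimental design. NeurIPS, 2023.

[4] M. Che, T.-Y. Tseng, T. Eimer, M. Lindauer, A. von Rohr. Efficient heteroscedastic Bayesian optimization for risk-aware AutoRL. arXiv:2607.26680.

[5] J. Yi, G. Song, J. Cheng. Replication-free risk-averse Bayesian optimization via disentangled uncertainty learning. arXiv:2612.20809.

[6] S. Takemori. Distributionally-aware kernelized bandit problems for risk aversion. ICML, 2022.

[7] D. Dey, S. Bhore, A. Ghosh. Risk-sensitive non-parametric and kernel bandits. arXiv:2611.06489.

[8] M. Valko et al. Finite-time analysis of kernelised contextual bandits. UAI, 2013.

[9] R. Camilleri, J. Katz-Samuels, K. Jamieson. High-dimensional experimental design and kernel bandits. ICML, 2021.

[10] Z. Li, J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS, 2022.

[11] S. Iwazaki, S. Takeno. Improved regret analysis in Gaussian process bandits: optimality for noiseless reward, RKHS norm, and non-stationary variance. arXiv:2502.06363.

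[12] A. Bull. Convergence rates of efficient global optimization algorithms. JMLR, 2011.

[13] J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.

[14] C. Ma, J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

[15] D. Janz, A. Akhavan, A. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450.

[16] S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. IEEE Trans. Inf. Theory, 2013.

[17] V. Madan, M. Singh, U. Tantipongpipat, W. Xie. Combinatorial algorithms for optimal design. COLT, 2019.

[18] Y. Liu, Y. Wang, A. Singh. Smooth bandit optimization: generalization to Hölder space. AISTATS, 2021.

[19] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.

[20] E. Even-Dar, S. Mannor, Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. COLT, 2002.

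[21] J. Haupt, R. Castro, R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. IEEE Trans. Inf. Theory, 2011.

[22] Yi Liu. Bounded cumulative regret of GP-UCB at critical Matérn smoothness. arXiv:2612.50813.

[23] H. Wendland. *Scattered Data Approximation*, Chapter 10. Cambridge University Press, 2005.

[24] T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. Math. Comp., 1980.

## A Appendix

We write $\phi(x)$ for the feature vector of the kernel under discussion. Constants $C$ may change between lines and have the dependence allowed in the statement being proved.

We use two standard facts. First, if each of $r$ independent estimates is accurate with probability at least $3/4$, Hoeffding's inequality shows that their median fails with probability at most $e^{-r/8}$. Second, combining this with Chebyshev's inequality, median-of-means estimates a mean to accuracy $\eta$ with failure probability $\delta$ from at most
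$$(1+4\sigma^2/\eta^2)\lceil8\ln(1/\delta)\rceil\tag{8}$$
samples of variance at most $\sigma^2$.

### A.1 Proof of Lemma 1

We choose a design, take a median of ridge estimates, and then bound the width.

***Step 1:*** *The design.* Let $r=\lceil8\ln(|A|/\delta)\rceil$ and $m=\lfloor n/r\rfloor$. If $m=0$, return $(0,B)$. Otherwise, let $\lambda_0$ be the smallest number at least $\sigma^2/B^2$ with $D_m(\lambda_0)\le m/2$. Choose $z_1,\dots,z_m\in A$ to maximize $\det(K+\lambda_0I)$. Put
$$V=\lambda_0I+\sum_i\phi(z_i)\otimes\phi(z_i),\qquad V_i=V-\phi(z_i)\otimes\phi(z_i).$$

The leverages $l_i=\|\phi(z_i)\|_{V^{-1}}^2$ sum to at most $D_m(\lambda_0)$. Hence some $i$ has $l_i\le D_m(\lambda_0)/m\le1/2$. Replacing $z_i$ by $x\in A$ multiplies the determinant by
$$\frac{1+\|\phi(x)\|_{V_i^{-1}}^2}{1+\|\phi(z_i)\|_{V_i^{-1}}^2},$$
which is at most one. Therefore
$$\|\phi(x)\|_{V^{-1}}^2\le\|\phi(x)\|_{V_i^{-1}}^2\le\|\phi(z_i)\|_{V_i^{-1}}^2=\frac{l_i}{1-l_i}\le\frac{2D_m(\lambda_0)}m.$$

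***Step 2:*** *The estimate.* Query the design once, obtaining $Y_1,\dots,Y_m$, and form $V^{-1}\sum_iY_i\phi(z_i)$. At $x\in A$, its squared bias is
$$\langle\lambda_0V^{-1}g,\phi(x)\rangle^2\le B^2\lambda_0\|\phi(x)\|_{V^{-1}}^2.$$
Its variance is at most $\sigma^2\|\phi(x)\|_{V^{-1}}^2$. Its mean squared error is thus at most $4B^2\lambda_0D_m(\lambda_0)/m$. With probability at least $3/4$, its error is at most
$$w=4B\sqrt{\lambda_0D_m(\lambda_0)/m}.$$
Repeat this $r$ times and take the pointwise median. A union bound over $A$ gives validity. If $w>B$, return $(0,B)$ instead.

***Step 3:*** *The width.* Under the stated conditions, $r\le9L$ and $m\ge n/(18L)\ge2D$. The number $\lambda_1=\max\{\lambda,\sigma^2/B^2\}$ satisfies $D_m(\lambda_1)\le D\le m/2$, so $\lambda_0\le\lambda_1$. Consequently $\lambda_0D_m(\lambda_0)\le\lambda_1D$. The claim follows from $4\sqrt{18}<17$. ∎

### A.2 Proof of Lemma 2

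We first estimate a vector of bounded Euclidean norm. We then expand $g$ into such vectors, one per scale, and allocate the samples.

***Step 1:*** *Screening coordinates.* Suppose $\theta\in\mathbb R^M$ has $\|\theta\|_2\le R$, and each coordinate can be sampled without bias and with variance at most $\sigma^2$. We claim that
$$CM(1+\sigma^2/\eta^2)\ln\frac{2+R/\eta}\delta\tag{9}$$
samples suffice to obtain $\|\hat\theta-\theta\|_\infty\le\eta$ with probability at least $1-\delta$.

Call a coordinate *large* if $|\theta_i|>\eta/2$. There are at most $s=\lceil4R^2/\eta^2\rceil$ large coordinates. Start with $U_1=\{1,\dots,M\}$. At stage $l$, estimate each coordinate in $U_l$ from fresh samples, with accuracy $\eta/4$ and failure probability $\delta_l'=\delta2^{-l}/(5s)$.

- If $|U_l|\le4s$, stop. Output these estimates on $U_l$ and zero elsewhere.
- Otherwise, let $U_{l+1}$ contain the coordinates whose estimates exceed $3\eta/4$ in absolute value. If $|U_{l+1}|>|U_l|/2$, abort and output zero.

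We always have $|U_l|\le M2^{1-l}$, so summing (8) gives the deterministic cost (9).

Call a stage of the first kind *bad* if any estimate fails. Call a stage of the second kind *bad* if the estimate of a large coordinate fails, or if more than $|U_l|/4$ estimates fail. By a union bound and Markov's inequality, these events have conditional probabilities at most $4s\delta_l'$ and $(s+4)\delta_l'$. Thus no stage is bad, with probability at least $1-\delta$.

On that event, every coordinate with $|\theta_i|>\eta$ survives. Each survivor is large or has a failed estimate, so $|U_{l+1}|\le s+|U_l|/4\le|U_l|/2$. The procedure therefore does not abort, and its output is $\eta$-accurate.

***Step 2:*** *Local approximation.* Let $\tau=\nu+d/2$. Let $\mathcal P$ be the space of polynomials of degree less than $\tau$, and let $P=\dim\mathcal P$. We use two published facts.

- The Matérn RKHS is $H^\tau([0,1]^d)$, with an equivalent norm [23].
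- On the unit cube, $\inf_{h\in\mathcal P}\|g-h\|_\infty\le C|g|_{H^\tau}$. This is the Bramble–Hilbert lemma of integer or fractional order [24], combined with Sobolev embedding.

Let $\mathcal Q_i$ be the partition into dyadic cubes of side $2^{-i}$, and put $E_Q=\inf_{h\in\mathcal P}\sup_Q|g-h|$. Rescaling gives $E_Q\le C2^{-i\nu}|g|_{H^\tau(Q)}$. The squared seminorms over disjoint cubes sum to at most the squared global seminorm, so
$$\sum_{Q\in\mathcal Q_i}E_Q^2\le CB^22^{-2i\nu}.\tag{10}$$

***Step 3:*** *Interpolation within $A$.* For each cube $Q$ meeting $A$, fix a basis of $\mathcal P|_{A\cap Q}$. Choose nodes $Z_Q\subset A\cap Q$ that maximize the absolute determinant of the square evaluation matrix. Then $|Z_Q|\le P$. By Cramer's rule, the Lagrange functions satisfy $|\ell_{Q,z}|\le1$ on $A\cap Q$.

For $Q\in\mathcal Q_i$, define $I_ig=\sum_{z\in Z_Q}g(z)\ell_{Q,z}$ on $A\cap Q$, and set $I_{-1}g=0$. Interpolation reproduces $\mathcal P$, so $|g-I_ig|\le(1+P)E_Q$ on $A\cap Q$.

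For a node $z$ at level $i$, let $\theta_{i,z}=g(z)-I_{i-1}g(z)$. On $A\cap Q$, the function $I_{i-1}g$ agrees with a member of $\mathcal P$. Hence
$$I_ig-I_{i-1}g=\sum_{z\in Z_Q}\theta_{i,z}\ell_{Q,z}\quad\text{on }A\cap Q.\tag{11}$$
The vector $\theta_i$ has at most $P2^{id}$ coordinates, of which at most $P2^d$ lie in each parent cube. By (10), and by $|g|\le B$ when $i=0$, there is $C_1\ge1$ with
$$\|\theta_i\|_2\le C_1B2^{-i\nu},\qquad\max_A|g-I_ig|\le C_1B2^{-i\nu}.$$
An unbiased sample of $\theta_{i,z}$ uses at most $P+1$ queries, all in $A$, and has variance at most $(P+1)\sigma^2$.

***Step 4:*** *Allocating samples.* Fix $\epsilon\le B$, and let $i_*$ be the least index with $C_1B2^{-i_*\nu}\le\epsilon/2$. Then $2^{i_*d}\le C\epsilon^{-1/a}$.

For $l=0,\dots,i_*$, apply Step 1 to $\theta_{i_*-l}$ with $R=2^{l\nu}\epsilon$, accuracy $\epsilon/(4P(l+1)^2)$ and failure probability $\delta2^{-l-1}$. Insert the estimates into (11) and sum over levels. With probability at least $1-\delta$, the error on $A$ is at most
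$$\frac\epsilon2+\sum_{l\ge0}\frac\epsilon{4(l+1)^2}\le\epsilon.$$
By (9), the number of queries is at most
$$C\sum_l2^{(i_*-l)d}(l+1)^4\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\Big(l+\ln\frac1\delta\Big)\le C\epsilon^{-1/a}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\ln\frac1\delta.$$
This is at most $n$ for $\epsilon=C_2[m^{-a}+(\sigma^2/m)^{a/(2a+1)}]$ with $C_2$ large enough. Use this $\epsilon$ as the width if it is at most $B$, and otherwise return $(0,B)$. ∎

### A.3 Proof of Proposition 1

***Step 1:*** *The optimum survives.* We show by induction that, until an estimator fails, $[x^*]\in A_j$ and $\rho^2\le u_j$ on $A_j$. This holds for $j=1$.

If it holds at $j$, then (2) shows that both calls receive correct variance bounds. Each fails with conditional probability at most $\delta_j$. If neither fails, then
$$\max_{A_j}|\hat f_j-f|\le\epsilon_j,\qquad|\hat f_j([x^*])-f(x^*)|\le\epsilon_j,$$
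and the same holds for $\hat\rho_j^2$ with $\eta_j$. It follows that $\hat\rho_j^2([x^*])\le\bar v+\eta_j$ and
$$\widehat{\mathrm{MV}}_j([x^*])\ge\mathrm{MV}(x^*)-e_j\ge\max_{A_j}\widehat{\mathrm{MV}}_j-2e_j.$$
Thus $[x^*]\in A_{j+1}$, and line 4 gives $\rho^2\le u_{j+1}$ on $A_{j+1}$. Since $\sum_j2\delta_j\le\delta$, all calls succeed with probability at least $1-\delta$. We work on this event.

***Step 2:*** *Regret.* Every $x\in A_{j+1}$ satisfies
$$\mathrm{MV}(x)\ge\widehat{\mathrm{MV}}_j([x^*])-3e_j\ge\mathrm{MV}(x^*)-4e_j.\tag{12}$$
Phase 1 has two rounds, each with regret at most $2B_f+\alpha B_{var}$. Phase $j+1$, including the incomplete last one, has at most $4n_j$ rounds. This proves (4).

***Step 3:*** *The noise certificate.* Lines 3 and 4 give
$$u_{j+1}\le\min\Big\{\bar v,\max_{A_{j+1}}\rho^2\Big\}+2\eta_j.$$
If $\alpha>0$, then (12), $|f|\le B_f$ and $\epsilon_j\le2B_f$ give $\rho^2\le\rho^2(x^*)+10B_f/\alpha+4\eta_j$ on $A_{j+1}$. Together these prove (3). ∎

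### A.4 Proof of Theorem 1

On the event of Proposition 1, we bound the widths, solve the recursion for $u_j$, and sum over phases.

***Step 1:*** *Widths.* We always have $\epsilon_j\le2B_f$ and $\eta_j\le2B_{var}$. Since $\delta_j\ge\delta/(4T)$, Lemma 1 gives
$$\epsilon_j\le17\sqrt{\frac{(v+u_j)N}{kn_j}}+\frac{B_f}T\quad\text{if }n_j\ge36N,$$
$$\eta_j\le25(v+u_j)\sqrt{\frac{N'}{kn_j}}+\frac{B_{var}}T\quad\text{if }n_j\ge36N'.$$
If $N=T$ or $N'=T$, the corresponding condition never holds, so the truncation at $T$ is harmless.

***Step 2:*** *Contraction.* When $n_j\ge600^2N'$, inequality (3) yields
$$u_{j+1}\le\tfrac54v+\tfrac14u_j+6B_{var}/T.$$
If $j_0$ is the first such index, then $n_{j_0}<2\cdot600^2N'$, and for $j\ge j_0$,
$$u_j\le\tfrac53v+8B_{var}/T+B_{var}(n_{j_0}/n_j)^2.$$
For all other indices we use $u_j\le B_{var}$. In every case,
$$u_j\le C\big[v+B_{var}/T+B_{var}\min\{1,N'/n_j\}^2\big].$$

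***Step 3:*** *Summation.* The $n_j$ double, so $\sum_j\sqrt{n_j}\le C\sqrt T$ and $\sum_j\sqrt{n_j}\min\{1,N'/n_j\}\le C\sqrt{N'}$. Since $N'\ge1$, Step 2 gives
$$\sum_j\sqrt{n_j(v+u_j)}\le C\big(\sqrt{vT}+\sqrt{B_{var}N'}\big),\qquad\sum_j\sqrt{n_j}\,(v+u_j)\le C\big(v\sqrt T+B_{var}\sqrt{N'}\big).$$
Using the trivial width bounds in the early phases and Step 1 in the others,
$$\sum_jn_j\epsilon_j\le C\Big[B_fN+\sqrt{vTN/k}+\sqrt{B_{var}NN'/k}\Big],\qquad\sum_jn_j\eta_j\le C\Big[B_{var}N'+v\sqrt{TN'/k}\Big].$$
Now (4) bounds $R_T$. Since $n_J>T/8$, it also gives $Tr_T\le32n_Je_J$, which proves (6). ∎

### A.5 Proof of Theorem 2

We again work on the event of Proposition 1. Write $v=v_*$ and $m_j=n_j/\ln(1/\delta_j)$. Then $m_1\le1$, $m_j\le T$ and $m_{j+1}\le3m_j$.

***Step 1:*** *Widths.* Lemma 2 and the choice of $\zeta$ give
$$\epsilon_j\le C\Big[m_j^{-a}+\Big(\frac{u_j}{km_j}\Big)^p\Big],\qquad\eta_j\le C\Big[m_j^{-b}+\Big(\frac{u_j^2}{km_j}\Big)^q\Big].\tag{13}$$

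***Step 2:*** *Contraction.* Observe that $(u^2/m)^q=u^{2q}(m^{-b})^{1-2q}$ and $2q<1$. Young's inequality and (3) therefore give
$$u_{j+1}\le v+\tfrac12\,3^{-b}u_j+C_1m_j^{-b}.$$
Let $C_2=\max\{B_{var},2\cdot3^bC_1\}$. Using $m_j^{-b}\le3^bm_{j+1}^{-b}$, induction shows that
$$u_j\le2v+C_2m_j^{-b}.$$
Substitute this into (13). Since $(2b+1)q=b$ and $(1+b)p=c$, we obtain $e_j\le C\psi_v(m_j)$.

***Step 3:*** *Summation.* We have $\delta_J=\delta/8$ and $n_J>T/8$, so $r_T\le C\psi_v(T)$. For any exponent $z>0$,
$$\sum_{j=1}^Jn_jm_j^{-z}\le C\sum_{j=1}^J2^{j(1-z)}\min\{j,J+1-j\}^z\le C\begin{cases}T^{1-z},&z<1,\\ \ln^2T,&z=1,\\ 1,&z>1.\end{cases}$$
Apply this to each term of (7). The exponents $p,q$ are less than one, and the terms with exponents $a,b,c$ have coefficients at most $1+\alpha$. The bound on $R_T$ follows from (4). ∎

### A.6 Tools for the lower bounds

**The noise laws.** Let $W$ have density proportional to $e^{-w^4}$, with moments $\mu_j$. Integration by parts gives $(2j+1)\mu_{2j}=4\mu_{2j+4}$, so $\mu_4=1/4$. Log-convexity of the even moments gives $\mu_{2j+4}\ge\mu_{2j+2}\mu_4/\mu_2$. Hence $\mu_{2j+2}\le(2j+1)\mu_2\mu_{2j}$.

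Thus the symmetric variable $Z=W/\sqrt{\mu_2}$ has even moments at most those of a standard Gaussian, and is strictly sub-Gaussian. Moreover, $Z^2$ has Gaussian-type tails and $0\le\hat s_k^2\le\sum_i\xi_i^2/(k-1)$. The centered sample variance is therefore sub-Gaussian, uniformly over bounded $\rho$.

For both choices of $Z$, if $u>0$, $|y|\le\sqrt u$ and $\omega\ge1/2$, then
$$\mathrm{KL}\big(\sqrt u\,Z\,\big\|\,y+\sqrt{\omega u}\,Z\big)\le7\big[y^2/u+(\omega-1)^2\big].\tag{14}$$
Indeed, the Gaussian and quartic divergences are, respectively,
$$\frac{\ln\omega+\omega^{-1}-1}2+\frac{y^2}{2\omega u},\qquad\frac{\ln\omega^2+\omega^{-2}-1}4+\frac{\mu_2^2}{\omega^2}\Big(\frac{6y^2}u+\frac{y^4}{u^2}\Big).$$
Now use $\ln t+t^{-1}-1\le(t-1)^2/t$ and $\mu_2^2\le\mu_4=1/4$.

**Change of measure.** Fix a learner and $n\le T$. If $n<T$, stop it after $n$ rounds and put $\hat x_n=x_n$. The *reference instance at level $u$* has $f=0$ and $\rho^2=u$. Let $\mathbb P_0$ be the law of the interaction on that instance, and define
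$$\pi=\frac1{2n}\sum_{t=1}^n\mathbb P_0(x_t\in\cdot)+\frac12\mathbb P_0(\hat x_n\in\cdot).$$
For another instance, let $\mathrm{kl}(x)$ be the divergence from the reference law of one evaluation at $x$ to its law under that instance. Put
$$\Delta=\mathrm{MV}(x^*)+\alpha u,\qquad H=\{x:\mathrm{MV}(x)+\alpha u>\Delta/2\}.$$

**Lemma 3.** *Suppose that, for some set $S$,*
$$\pi(H)\le\frac1{64},\qquad\pi(S)\le\frac1{64n},\qquad\int_{\mathcal X\setminus S}\mathrm{kl}\,d\pi\le\frac1{64kn}.$$
*Then, on that instance, $R_n\ge n\Delta/4$ and $r_n\ge\Delta/2$ with probability at least $3/4$.*

*Proof.* Let $E$ be the event that no query lies in $S$, at most $n/2$ queries lie in $H$, and $\hat x_n\notin H$. Both regret bounds hold on $E$. Markov's inequality gives
$$\mathbb P_0(E^c)\le2n\pi(S)+4\pi(H)+2\pi(H)\le1/8.$$
Consider the hybrid environment that follows the reference on $S$ and the given instance elsewhere. It assigns $E$ the same probability as the given instance does. By the chain rule, the divergence from $\mathbb P_0$ to the hybrid law is at most $2kn\int_{\mathcal X\setminus S}\mathrm{kl}\,d\pi\le1/32$. By Pinsker's inequality, the two probabilities of $E$ differ by at most $1/8$. ∎

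### A.7 Proof of Theorem 3 and Corollary 3.1

For each $n\le T$, we construct an admissible instance that satisfies Lemma 3 with $\Delta\ge\psi_v(n)/C$. Since $\psi_v(1)\ge1+\alpha$, the choices $n=1$ and $n=T$ then prove the theorem. It suffices to match the largest of the five terms in (7).

***Step 1:*** *Bumps.* Fix a smooth $\varphi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to one on $[1/4,1/2]^d$. Let $\varphi_Q$ be its rescaling to a dyadic cube $Q$ of volume $1/M$. Sobolev scaling gives
$$\|\varphi_Q\|_\kappa\le CM^a,\qquad\|\varphi_Q\|_{\kappa^{var}}\le CM^b.$$
Constant functions have finite norm in both spaces.

Let $M(m)$ be the least power of $2^d$ that is at least $64\max\{m,1\}$. In each case below, we first specify $u$, which determines $\pi$, and $M$. We then choose a dyadic cube $Q$ of volume $1/M$ with $\pi(Q)\le1/M$. We will always have $H\subset Q$, so $\pi(H)\le1/64$.

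Throughout, $\vartheta\le1/448$ is a positive constant small enough for the displayed functions to satisfy Assumption 1.

***Step 2:*** *The terms $n^{-a}$ and $\alpha n^{-b}$.* Take $M=M(n)$ and $S=Q$. For the first term, use
$$u=0,\qquad f=\vartheta M^{-a}\varphi_Q,\qquad\rho^2=0.$$
For the second, use
$$u=\vartheta M^{-b},\qquad f=0,\qquad\rho^2=u(1-\varphi_Q).$$
Both instances agree with their reference outside $S$ and have a noiseless maximizer. Their gaps are $\Delta=\vartheta M^{-a}$ and $\Delta=\alpha\vartheta M^{-b}$.

***Step 3:*** *The term $(v/(kn))^p$.* We may assume that this term is at least $n^{-a}$. Equivalently, $v/k\ge n^{-2a}$, which implies $(v/(kn))^p\le\sqrt{v/k}$. Take $S=\emptyset$ and
$$M=M\big((kn/v)^{\frac1{2a+1}}\big),\qquad u=\vartheta v,\qquad f=\vartheta M^{-a}\varphi_Q,\qquad\rho^2=u.$$
Then $|f|\le\sqrt u$, and (14) gives
$$\int\mathrm{kl}\,d\pi\le\frac{7\vartheta M^{-2a-1}}v\le\frac1{64kn}.$$
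Since $v\le B_{var}$, we have $M\le C(kn/v)^{1/(2a+1)}$. Hence $\Delta=\vartheta M^{-a}\ge(v/(kn))^p/C$.

***Step 4:*** *The term $\alpha(v^2/(kn))^q$.* We may assume $(v^2/(kn))^q\ge n^{-b}$, which similarly implies $(v^2/(kn))^q\le v$. Take $S=\emptyset$ and
$$M=M\big((kn/v^2)^{\frac1{2b+1}}\big),\qquad u=\vartheta v,\qquad f=0,\qquad\rho^2=u-\vartheta^2M^{-b}\varphi_Q.$$
Then $u/2\le\rho^2\le u$, and (14) gives
$$\int\mathrm{kl}\,d\pi\le\frac{7\vartheta^2M^{-2b-1}}{v^2}\le\frac1{64kn}.$$
The gap is $\Delta=\alpha\vartheta^2M^{-b}\ge\alpha(v^2/(kn))^q/C$.

***Step 5:*** *The interaction term.* We hide a small noiseless region inside a wider bump of the mean. We may assume $k^{-p}n^{-c}\ge n^{-a}$, that is, $(kn^{1+b})^{1/(2a+1)}\le n$.

Choose $u,M,Q,f$ as in Step 3, with $n^{-b}$ in place of $v$. Thus
$$u=\vartheta n^{-b},\qquad M=M\big((kn^{1+b})^{\frac1{2a+1}}\big)\le M(n).$$
The bump $\varphi_Q$ equals one on a dyadic subcube of volume $4^{-d}/M$. Divide that subcube into $M(n)/M$ equal dyadic cubes. One of them, $S$, satisfies
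$$\pi(S)\le\pi(Q)\frac M{M(n)}\le\frac1{64n}.$$
Set $\rho^2=u(1-\varphi_S)$. Since $S$ has volume $4^{-d}/M(n)$,
$$\|\rho^2\|_{\kappa^{var}}\le C\vartheta n^{-b}(1+n^b)\le B_{var}.$$
At a point where $\varphi_S=1$, the mean is maximal and the variance is zero. Such a point maximizes $\mathrm{MV}$, so the instance is admissible for every $v\ge0$. Outside $S$, the divergence bound of Step 3 applies. Finally, $\Delta\ge\vartheta M^{-a}\ge k^{-p}n^{-c}/C$. This proves Theorem 3.

***Step 6:*** *The corollary.* For (i), take $v=\min\{\bar\varrho^2,B_{var}\}$. Since $a,c>p$ and $b>q$, Theorem 2 gives $O(T^{1-p}+\alpha T^{1-q})$.

For large $T$, the conditions assumed in Steps 3 and 4 both hold with $n=T$. Those instances have $\vartheta v/2\le\rho^2\le v$. With quartic noise, they satisfy all the assumptions of [1] whenever $\underline\varrho^2\le\vartheta v/2$, and they give the matching lower bound.

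For (ii), set $v=0$ and $a=b$. Then $c=a(a+1)/(2a+1)<a$, so $\psi_0(T)=\Theta(T^{-c})$. Moreover, $c-1$ has the sign of $a^2-a-1$. Theorems 2 and 3 give the claim. ∎

### A.8 Proof of Theorem 4

Use the reference level $u=2v/3$, with $n=T$ and $S=\emptyset$. We find a function that is large somewhere but small under $\pi$, and use it to perturb either the mean or the variance.

***Step 1:*** *A poorly explored direction.* Fix a kernel and $\lambda>0$. Let
$$\Sigma=T\int\phi\otimes\phi\,d\pi,\qquad V=\Sigma+\lambda I,\qquad G=\max_x\|\phi(x)\|_{V^{-1}}^2.$$
Let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue at least $\lambda$. Then
$$\operatorname{rank}\Pi\le2\operatorname{tr}(\Sigma V^{-1})\le2TG,\qquad(I-\Pi)/\lambda\preceq2V^{-1}.$$
For any $U=\sum_{t=1}^T\phi(z_t)\otimes\phi(z_t)$, the operator $U(U+\lambda I)^{-1}$ is bounded above by both $I$ and $U/\lambda$. Therefore
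$$\operatorname{tr}\big[U(U+\lambda I)^{-1}\big]\le\operatorname{rank}\Pi+\operatorname{tr}[(I-\Pi)U]/\lambda\le4TG.$$
Hence $G\ge D_T(\lambda)/(4T)$.

If $x_0$ attains $G$, the function $V^{-1}\phi(x_0)/\sqrt G$ has $V$-norm one. Its largest absolute value is $\sqrt G$, attained with positive sign at $x_0$. Scaling it down gives $h$ with
$$\lambda\|h\|^2+T\int h^2\,d\pi\le1,\qquad\max h=\max|h|=\tfrac12\sqrt{D_T(\lambda)/T}\le\tfrac12.$$
If $D_T(\lambda)\ge2^{10}$, Markov's inequality gives $\pi\{h>\frac12\max h\}\le16/D_T(\lambda)\le1/64$.

***Step 2:*** *The two instances.* For the mean, apply Step 1 to $\kappa$ with $\lambda=v/(kB_f^2)$, and take
$$f=\frac{\sqrt v}{32\sqrt k}\,h,\qquad\rho^2=u.$$
For the variance, apply it to $\kappa^{var}$ with $\lambda=v^2/(kB_{var}^2)$, and take
$$f=0,\qquad\rho^2=u-\frac v{32\sqrt k}\,h.$$
In both cases, $\|f\|_\kappa\le B_f/32$, $\|\rho^2\|_{\kappa^{var}}\le(\frac23+\frac1{32})B_{var}$ and $v/2\le\rho^2\le v$. By (14),
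$$\int\mathrm{kl}\,d\pi\le\frac{7\cdot(9/4)}{32^2\,kT}\le\frac1{64kT}.$$
The gaps are $\Delta=\frac1{64}\sqrt{vD/(kT)}$ and $\Delta=\frac{\alpha v}{64}\sqrt{D'/(kT)}$, respectively. Lemma 3 gives both bounds. ∎
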